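# A Cubic Law for the Worst-Case Switching Rate of Composed Double Integrator Motion Primitives

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a parallel composition of maneuver automata, an output may change its motion primitive whenever any output crosses a face of the grid. We ask how many discrete transitions per unit time $p$ composed outputs can sustain. We study Hold/Forward/Backward automata for the double integrator on the invariants of Vukosavljev, Kroeze, Schoellig, and Broucke. The feedbacks are assumed smooth, mirror symmetric, and nonzero at the rest states on the faces. Every such composition is non-Zeno, which settles a question left open by those authors for their design. If the feedback is damped at these rest states, the worst-case long-run rate is cubic in $p$, and we find its leading constant. For the original design, in normalized units, the rate is $(2/81+o(1))p^3$. If the damping is negative, the rate is at most linear. For the original design, a simple patrol policy produces at least a quadratic rate from almost every initial state. Finally, adding a second cruise speed to that design makes the composition Zeno once there are enough outputs, and the number needed can be arbitrarily large.

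## I. Introduction

This paper studies the rate at which a hierarchical motion planner makes decisions. In the framework of [1], each output of a multi-robot system executes a feedback motion primitive on a box of a grid, and a control policy selects new primitives whenever some output reaches a face. The basic design has three primitives, Hold, Forward, and Backward, for a double integrator. A team of vehicles with $p$ outputs is modeled by composing $p$ copies.

A single copy never reverses, so it makes at most about one transition per unit time. One might therefore expect $p$ copies to make $O(p)$ transitions per unit time. Composition, however, adds a capability: an output that has just crossed a face can be sent back as soon as another output crosses. Whether this permits Zeno executions is left open in [1, Remark VII.1]. We ask the quantitative question. *How fast can $p$ dynamically independent outputs make each other switch?*

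An informal calculation for the design of [1] shows the mechanism. Suppose an output crosses with small speed $b$, holds for a short time $h$, and is then sent back. It returns after a time of about $2b$, with speed about $b+2h-\frac43b^2$. If $q$ outputs release each other in rotation, then $h=2b/q$, and the speed is steady when $h\approx6/q^2$. These outputs form a clock, and each of the other $p-q$ outputs can cross once per tick. The resulting rate $(p-q)q^2/6$ is largest at $q=2p/3$, where it equals $2p^3/81$. Our main result is that this rate is attained and that, to leading order, no execution exceeds it.

We make three contributions. First, for the class of designs in Assumption III.1, we exclude Zeno executions and bound the time between crossings uniformly in the initial condition. For damped designs in this class we determine the worst-case rate asymptotically. Second, we show that a second cruise speed destroys non-Zenoness, but only after composing a number of copies that can be made arbitrarily large. Third, for the design of [1], we show that superlinear rates occur from almost every initial state under a natural policy, and that an arbitrarily small change of feedback removes them.

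Section II reviews earlier work, and Section III states the problem. Section IV introduces the amplitude of an output, which is our main tool. Section V gives the main results. Section VI treats two cruise speeds, Section VII treats patrolling, and Section VIII concludes. The longer proofs are in the appendix.

**Notation.** The positive constants $c,C$ depend only on the design and may change from line to line. Differential inequalities hold almost everywhere.

## II. Related Literature

### A. Motion Primitives

Maneuver automata originate in [4]. The version on a grid was developed in [2], [1], and a hierarchical extension in [3]. It is proved in [1] that parallel composition preserves the conditions that make an automaton non-blocking. Reach-avoid policies there are non-Zeno because their runs are finite. That argument does not cover policies that run forever. To our knowledge, neither non-Zenoness nor a rate bound has been established for the composed automaton.

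### B. Zeno Behavior and Composition

Conditions for Zeno behavior in a given hybrid system appear in [5], [6]. The use of a homogeneous approximation near a Zeno point, which we follow in Section VI, appears in [7]. It is well known that composing interacting automata can block the progress of time, and receptiveness conditions were introduced to prevent this [8], [9]. Our upper bounds are average dwell time estimates in the sense of [10], with explicit dependence on the number of components. In event-triggered coordination [11] such bounds are obtained by designing the trigger, whereas here the grid fixes the events.

### C. Relay Systems

The closest analysis concerns a single relay loop. Fast switches are characterized in [12]. For relative degree two, the chattering amplitude has an exponential envelope with one third of the damping as its rate [13]. The factor $1/3$ in Section IV is this known one. Levant [14] analyzed sampled second-order sliding and the twisting algorithm, which converges in finite time by alternating two gains. The same loss of energy drives Section VI, and the threshold found there resembles the particle number threshold for inelastic collapse [15]. The new feature of our problem is that the sampling instants are generated by the oscillating outputs themselves.

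## III. Problem Statement

Consider the double integrator $\dot x=v$, $\dot v=u$ on the box $0\le x\le1$. The primitives $\mathscr H,\mathscr F,\mathscr B$ have the invariants of [1],

$$
I_{\mathscr H}:\ -x\le v\le1-x,\qquad I_{\mathscr F}:\ -x\le v\le1,\qquad I_{\mathscr B}:\ -1\le v\le1-x,
$$

with the rest states $(0,0)$ and $(1,0)$ removed. The guard of $\mathscr F$ is $\{1\}\times(0,1]$, and that of $\mathscr B$ is $\{0\}\times[-1,0)$. An output that reaches its guard *crosses*. Its position is reset to the opposite face, and it either keeps its primitive or switches to $\mathscr H$.

**Assumption III.1.** The feedbacks $u_{\mathscr H},u_{\mathscr F},u_{\mathscr B}$ are $C^2$ and globally Lipschitz, and they satisfy the following.

(i) *Validity.* Trajectories of $\mathscr H$ remain in $I_{\mathscr H}$. Trajectories of $\mathscr F$ and $\mathscr B$ remain in their invariants until they reach their guards, which they do in finite time.

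(ii) *Symmetry.* $u_{\mathscr H}(1-x,-v)=-u_{\mathscr H}(x,v)$ and $u_{\mathscr F}(1-x,-v)=-u_{\mathscr B}(x,v)$.

(iii) *Nondegeneracy.* The numbers $\alpha:=u_{\mathscr H}(0,0)$, $\beta:=-u_{\mathscr B}(0,0)$, and $u_{\mathscr F}(0,0)$ are positive. ◁

We call $\kappa:=-\partial_vu_{\mathscr B}(0,0)$ the *damping*, and we put

$$
\gamma:=\kappa/3,\qquad G:=(\alpha+\beta)/\beta .
$$

**Example III.1.** With unit box length and unit control parameter, the design of [1, Section VII] is

$$
u_{\mathscr H}=1-2x-2v,\qquad u_{\mathscr F}=1-2v,\qquad u_{\mathscr B}=-1-2v .
$$

We call it the *nominal design*. It has $\alpha=\beta=1$ and $\kappa=2$. For box length $d$ and control parameter $u^*$, all rates are multiplied by $\sqrt{u^*/d}$. ◁

**Remark III.1.** A feedback $u_{\mathscr F}$ depending only on $v$ is valid if $u_{\mathscr F}(1)<0$ and $u_{\mathscr F}(v)+\min(v,0)>0$ on $[-1,v_1]$ for some $v_1>0$. Indeed, the vector field points inward on the top and slanted edges. The removed points cannot be reached from within the invariant, and the velocity increases until it exceeds $v_1$.

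Let $\mathcal A^p$ be the parallel composition of $p$ copies, as defined in [1, Section VI]. Its executions are as follows. A *transition* occurs exactly when at least one output crosses. The outputs that cross are treated as above. Every other output keeps its primitive, except that a holding output may be *released* to $\mathscr F$ or $\mathscr B$. The automaton is *non-Zeno* if no execution has infinitely many transitions in finite time.

A *control policy* chooses the next primitives from the current boxes, the current primitives, and the set of outputs that cross. All our examples use policies on the grid $\{0,1\}^p$. There each output has two boxes, separated by its *central face*, and it either holds or moves toward that face. Each vehicle can thus be confined to its own block of the workspace.

**Problem III.1 (Switching Rate).** Let $N(T)$ count the transitions of an execution up to time $T$. Decide whether $\mathcal A^p$ is non-Zeno, and determine

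$$
R_p:=\sup\ \limsup_{T\to\infty}\frac{N(T)}T,
$$

where the supremum is over all executions of $\mathcal A^p$ of infinite duration.

## IV. Amplitude of an Output

### A. Local Coordinates

Near a face, let $z\ge0$ be the distance of an output from that face, and let $w=\dot z$. A crossing sends $(0,w)$ to $(0,-w)$. By symmetry, the output is in one of three modes at either face:

- it *approaches*, with $\dot w=u_{\mathscr B}(z,w)$;
- it *holds*, with $\dot w=u_{\mathscr H}(z,w)$;
- it *departs*, with $\dot w=u_{\mathscr F}(z,w)$.

An approaching output keeps its primitive until it crosses, and immediately afterward it holds or departs. In the last two modes the invariants give $w\ge-z$.

Define

$$
A(z,w):=\frac{w^2+2\beta z+4\gamma zw}{\beta^2}.
$$

Fix $r_0<1/2$ so that on $U=\{0\le z\le r_0,\ |w|\le r_0\}$ we have $4|\gamma w|\le\beta$, and $u_{\mathscr H},u_{\mathscr F},-u_{\mathscr B}$ are positive. Then fix a small $a_0>0$.

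**Definition IV.1.** The *amplitude* of an output is $a=\min(a_0,\sqrt A)$ if its state lies in $U$ for one of the two faces, and $a=a_0$ otherwise. The output is *near* if $a<a_0$. ◁

For a near output,

$$
|w|\le\beta a,\qquad z\le\beta a^2. \tag{1}
$$

The amplitude is therefore continuous along executions, including at crossings. It is positive because the rest states are excluded. When a near output crosses, its speed is $\beta a$.

### B. Local Estimates

**Lemma IV.1.** *Under Assumption III.1, if $a_0$ is small enough, every output of every execution has the following properties.*

*(i) $|\dot a|\le C$ and $\dot a\ge-Ca$. While the output is near and approaching, $\dot a=-\gamma a+O(a^2)$.*

*(ii) If $t\ge1$ and the output is near but not approaching, then $\dot a\ge c$. Hence $\dot a\ge-(\gamma+Ca)a$ whenever $t\ge1$ and the output is near.*

*(iii) Suppose it crosses with amplitude $b$, and then holds and stays near for a time $h\le b$. At the end of this time, $\dot a=G+O(b+h/b)$.*

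*(iv) If $s<t$ are consecutive crossing times and $b=a(t)$, then $t-s\ge cb$. If $b<a_0$, then also $t-s\ge(2-Cb)b$.*

*(v) Suppose it is near on $[s,t]\subset[1,\infty)$, and neither crosses nor changes primitive in $(s,t)$. Let $\bar a$ be its largest amplitude there. Then $t-s\le C\bar a$. If it is approaching, then $t-s\le(2+C\bar a)\bar a$.*

The proof is in the appendix. The lemma says that an amplitude can fall only at a bounded exponential rate, while the amplitude of a near output that has just crossed grows at least linearly.

## V. Main Results

**Theorem V.1.** *Under Assumption III.1, $\mathcal A^p$ is non-Zeno for every $p$. After time $2$, any two crossings of the same output are at least $c/p^2$ apart, whatever the initial condition. In particular, an interval of length $T$ in $[2,\infty)$ contains at most $p+Cp^3T$ transitions.*

**Theorem V.2.** *Suppose Assumption III.1 holds. If $\kappa\ge0$, then as $p\to\infty$,*

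$$
R_p=\frac2{81}\,\frac{\kappa\beta}{\alpha+\beta}\,p^3+o(p^3).
$$

*For $\kappa>0$, this asymptotic rate is attained by an execution of a control policy on $\{0,1\}^p$. If $\kappa<0$, then $R_p\le Cp$.*

For the nominal design this gives $R_p=(2/81+o(1))p^3$.

The proofs have three steps. Lemma V.1 shows that no amplitude remains below order $p^{-2}$. Lemma V.2 bounds the number of crossings that $q$ outputs can induce in another output. Lemma V.3 constructs the clock.

Transitions cut any time interval into pieces, which we call *gaps*. For a gap that begins with a transition, we choose one output that crosses at that transition and call it the *opener*.

**Lemma V.1.** *In every execution of infinite duration, $a_j(t)\ge c/p^2$ for all outputs $j$ and all $t\ge2$.*

*Proof.* Suppose $a_j(t)\le c_0/p^2$, where $c_0$ is a small constant. By Lemma IV.1(i), $a_j\le Ca_j(t)$ on $I=[t-1,t]$. By Lemma IV.1(v), every gap of $I$ has length at most $\delta:=Ca_j(t)$.

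Put $\rho=Kp\delta$. We choose the constant $K$ large, and then $c_0$ small enough that $2\rho\le a_0$ and $p\delta\le1/8$. By Lemma IV.1(iv), the gaps whose opener crosses with amplitude above $\rho$ have total length at most

$$
p\Big(1+\frac1{c\rho}\Big)\delta=p\delta+\frac1{cK}\le\frac14 .
$$

The first gap has length at most $1/8$. Thus at least half of $I$ consists of gaps whose opener starts with amplitude at most $\rho$. During such a gap the opener has amplitude at most $\rho+C\delta<2\rho$, and by Lemma IV.1(ii) this amplitude grows at rate at least $c$.

The function $\Psi=\sum_i\min(a_i,2\rho)$ takes values in $[0,2p\rho]$, and each summand has derivative at least $-2C\rho$. Integrating over $I$ gives

$$
2p\rho\ge c/2-2Cp\rho .
$$

Hence $p^2\delta$ is bounded below by a positive constant, and so is $p^2a_j(t)$. ∎

*Proof of Theorem V.1.* Lemma IV.1(i) gives $a_i(t)\ge a_i(0)e^{-Ct}$. By Lemma IV.1(iv), each output crosses finitely often in bounded time. The remaining claims follow from Lemmas V.1 and IV.1(iv). ∎

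From now on $p\ge2$. Since $\log a_i$ has derivative at least $-C$, Lemma V.1 bounds its total variation on any interval $I\subset[2,\infty)$:

$$
\operatorname{Var}_I\log a_i\le C(|I|+\log p). \tag{2}
$$

Put $L=\sqrt{\log p}$. A *window* is an interval of length $L$ in $[2,\infty)$. An output is *high* in a window if its amplitude is at least $p^{-5/4}$ at some time in that window. The next two lemmas are proved in the appendix.

**Lemma V.2.** *Let $\kappa\ge0$, and suppose exactly $q$ outputs are high in a window. Then every other output crosses at most*

$$
\Big(\frac{\gamma q^2}{2G}+o(p^2)\Big)L
$$

*times in that window. The error is uniform over executions, windows, and outputs.*

**Lemma V.3.** *Let $\kappa>0$. For all sufficiently large $q$ and all $p\ge q$, some control policy on $\{0,1\}^p$ has an execution with*

$$
\lim_{T\to\infty}\frac{N(T)}T=\frac{p-q+1}{\delta_q},
$$

*where $\delta_q$ is independent of $p$ and $\delta_q\sim2G/(\gamma q^2)$ as $q\to\infty$.*

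*Proof of Theorem V.2.* Suppose first that $\kappa<0$. Lemma IV.1(ii) gives $\dot a\ge|\gamma|a/2$ for every near output after time $1$, provided $a_0$ is small. Each amplitude therefore reaches $a_0$ and stays there. Lemma IV.1(iv) then gives $R_p\le Cp$.

Now let $\kappa\ge0$. Divide $[2,\infty)$ into consecutive windows, and count the crossings of each output in each window. There are three cases.

1. *The output is high, and its amplitude stays above $p^{-3/2}$.* It crosses $O(p^{3/2}L)$ times. Such cases contribute $O(p^{5/2})$ to the long-run rate.

2. *The output is high, and its amplitude is at most $p^{-3/2}$ at some time.* Then $\log a_i$ varies by at least $\frac14\log p$ in the window. By (2), this happens to each output in $O(T/\log p+1)$ windows before time $T$. Each occurrence gives $O(p^2L)$ crossings by Theorem V.1. The contribution to the rate is $O(p^3L/\log p)=o(p^3)$.

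3. *The output is not high.* By Lemma V.2, these outputs together cross at most $\big((p-q)\gamma q^2/(2G)+o(p^3)\big)L$ times in the window.

Since $(p-q)q^2\le4p^3/27$, we obtain

$$
R_p\le\frac{2\gamma}{27G}\,p^3+o(p^3),
$$

which is the stated upper bound. For $\kappa>0$, Lemma V.3 with $q=\lfloor2p/3\rfloor$ gives the matching lower bound. ∎

**Remark V.1.** For $\kappa>0$, the construction with $q=p-1$ has an output whose crossings are $O(p^{-2})$ apart. The separation in Theorem V.1 is therefore of the right order.

## VI. Parallel Composition with Two Cruise Speeds

Theorem V.1 depends on the library of primitives. To see this, fix $0<\mu<1$ and add to the nominal design two slower primitives $\mathscr F_\mu,\mathscr B_\mu$ with feedbacks

$$
u=\mu-2v,\qquad u=-\mu-2v .
$$

They have the same invariants and guards as $\mathscr F,\mathscr B$, and they are valid by Remark III.1. After a crossing, an output may hold or continue in the same direction at either speed. Call the resulting automaton $\mathcal A_\mu$.

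The composition rule of [1] permits a change of primitive without a crossing when the old invariant, minus its guard, lies in the new invariant and misses the new guard. So, at another output's crossing, a holding output may be released to any primitive, and a moving output may change its speed but not its direction.

**Theorem VI.1.** *The composition $\mathcal A_\mu^p$ is non-Zeno if*

$$
p<1+\frac{\sqrt2}{1-\mu}.
$$

*It has a Zeno execution, generated by a control policy on $\{0,1\}^p$, if*

$$
p\ge\frac8{1-\mu}.
$$

The proof is in the appendix. For example, a half-speed primitive allows Zeno executions with sixteen outputs, and hence with six vehicles in three dimensions.

**Remark VI.1.** If $p$ is the least Zeno power, then $\mathcal A_\mu^{p-1}$ and $\mathcal A_\mu$ are non-Zeno while their composition is Zeno. Thus non-Zenoness cannot be added to the properties that composition preserves in [1, Theorem VI.1]. Letting $\mu\to1$ shows that no fixed number of copies suffices to test for it.

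## VII. Application to Patrolling

### A. The Eager Policy

Suppose each output is to visit its two boxes alternately. The *eager policy* on $\{0,1\}^p$ turns each output around at the first opportunity. At every transition, the outputs that cross hold, and all other holding outputs are released toward their central faces.

**Theorem VII.1.** *Apply the eager policy to the nominal design with $p\ge2$. Start from any boxes and any admissible primitives that are not all Hold. For almost every initial state in the corresponding invariant,*

$$
\liminf_{T\to\infty}\frac{N(T)}T\ge\frac{p^2}6-Cp^{3/2}.
$$

The proof is in the appendix. The clock of Lemma V.3 with $q=p$ is an execution of this policy, and its rate is $(1+o(1))p^2/6$.

### B. Restoring a Linear Rate

Let $0<\varepsilon\le1/8$. Choose a smooth function $\eta$ supported in $[-\varepsilon,\varepsilon]$, with $|\eta|\le3\varepsilon$ and $\eta(v)=3v$ near zero. Replace the nominal moving feedbacks by

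$$
u_{\mathscr B}=-1-2v+\eta(v),\qquad u_{\mathscr F}=1-2v-\eta(-v).
$$

By Remark III.1, this design satisfies Assumption III.1, and it has $\kappa=-1$. Theorem V.2 gives $R_p\le C_\varepsilon p$. The invariants, guards, and edges are unchanged, so every existing control policy remains usable. The feedbacks have changed by at most $3\varepsilon$.

### C. Discussion

Our lower bounds concern policies with infinite runs. They do not affect the correctness of the terminating reach-avoid policies of [1]. They show that, for persistent tasks, the number of policy evaluations per unit time can grow much faster than the team.

The cubic execution uses an exactly periodic clock, and we do not claim that it is stable. Only the quadratic rate has been shown to occur on a set of full measure. We have also left open the exact order of $R_p$ when $\kappa=0$, and the sharp constant in the threshold of Theorem VI.1.

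## VIII. Conclusion

Under Assumption III.1, composed Hold/Forward/Backward automata are non-Zeno. With positive damping their worst-case switching rate is cubic, and its leading constant depends on three numbers measured at a rest state. With negative damping the rate is at most linear. A second cruise speed allows Zeno executions in large compositions. Whether a cubic rate can occur on an open set of initial states is a natural next question.

## Appendix

We use the following form of the stable manifold theorem [16, Theorem III.7]. Let $S$ be a $C^1$ local diffeomorphism with a fixed point. Let $E^s$ be the spectral subspace of $DS$ at that point for the eigenvalues of modulus less than one. Then every neighborhood of the fixed point contains a $C^1$ embedded disc $\mathcal W$ through it, tangent to $E^s$, with $S(\mathcal W)\subset\mathcal W$. Hyperbolicity is not required.

### Proof of Lemma IV.1

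Along $\dot z=w$, $\dot w=u$, we have

$$
\beta^2\dot A=(2w+4\gamma z)u+2\beta w+4\gamma w^2 .
$$

For a near output, (1) gives $u_{\mathscr B}=-\beta-3\gamma w+O(a^2)$. Substituting,

$$
\dot a=-\gamma a+O(a^2)+(u-u_{\mathscr B})\,\frac{w+2\gamma z}{\beta^2a}. \tag{3}
$$

(i) The last term vanishes for an approaching output. Otherwise $u-u_{\mathscr B}$ lies between two positive constants, and $-\beta a^2\le-z\le w\le\beta a$. The claims follow from (3).

(ii) We show that $w>\varepsilon a$ for a small constant $\varepsilon$. Then (3) gives $\dot a\ge c$ when $a_0$ is small.

Suppose instead that $w\le\varepsilon a$ at a time $t\ge1$. For small $a_0$, the bound $w\ge-\beta a^2$ gives $|w|\le\varepsilon a$. Since $A=a^2$, it follows that $z\ge ca^2$. Let $m>0$ be a lower bound for $u_{\mathscr H}$ and $u_{\mathscr F}$ on $U$, and put $s=2\varepsilon a/m$.

Accelerations are bounded, so on $[t-s,t]$ the speed is $O(\varepsilon a)$ and $z$ changes by $O(\varepsilon^2a^2)$. For small $\varepsilon$, the output therefore does not cross in this interval. It cannot have been approaching there, since that mode ends only at a crossing. Hence $w(t-s)\le\varepsilon a-ms=-\varepsilon a$, while $z(t-s)=O(a^2)$. For small $a_0$ this contradicts $w\ge-z$.

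(iii) We have $w=\beta b+O(h)$, $z=O(bh)$, and $b\le a\le b+O(h)$. Also $u-u_{\mathscr B}=\alpha+\beta+O(b)$. Substitute in (3).

(iv) If the crossings are at different faces, then $t-s\ge1$, because speeds are at most one. Otherwise the velocity vanishes between them, and the final speed is at least $\beta b$. This gives $t-s\ge cb$.

For the refinement we may assume $t-s\le2b$. On $[s,t]$ we then have $|w|\le Cb$ and $z\le Cb^2$, so $\dot w\ge-\beta-Cb$ in every mode. Taylor's formula at $t$ gives

$$
0=z(s)\ge\beta b(t-s)-\tfrac12(\beta+Cb)(t-s)^2,
$$

and the claim follows.

(v) For an output that is not approaching, use (ii). For an approaching output, use $|w|\le\beta\bar a$ and $\dot w\le-\beta+C\bar a$. ∎

### Proof of Lemma V.2

Let $W$ be the window, and let $j$ be an output that is not high. Define

$$
f=\frac1{2a_j},\qquad J=\int_Wf\,dt .
$$

Lemma V.1 gives $f\le Cp^2$. By Lemma IV.1(i),

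$$
f(s)\ge e^{-C(t-s)}f(t)\qquad(s\le t). \tag{4}
$$

By Lemma IV.1(iv), each crossing of $j$ in $W$ after the first is preceded by an interval of length $(2-o(1))a_j(t)$ with no other crossing of $j$. Here $t$ is the time of the crossing. By (4), the integral of $f$ over this interval is at least $1-o(1)$. So $j$ crosses at most $1+(1+o(1))J$ times, and it suffices to bound $J$.

*Step 1: discarding gaps.* By Lemma IV.1(v), every gap of $W$ has length $O(p^{-5/4})$. First discard the gaps in which $j$ is not approaching. There $\dot a_j\ge c$, so by (2) they contribute $O(\log p)$ to $J$. Also discard those beginning in the initial part of $W$ of length $2L/p$. They contribute $O(pL)$.

For a remaining gap $e$, let $t_e$ be its initial time, $h_e$ its length, and $b_e$ the amplitude of its opener at $t_e$. Since $j$ is approaching, Lemma IV.1(i) and (v) give

$$
J_e:=\int_ef\,dt=(1+o(1))\,h_ef(t_e)\le1+o(1). \tag{5}
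$$

We discard three further classes.

- *The opener departs.* Its next crossing is at least one time unit later. There are $O(pL)$ such gaps.

- *$b_e>L/p$.* By Lemma IV.1(iv), each output opens $O(p)$ such gaps, so there are $O(p^2)$ in all.

- *$b_e<1/(pL)$.* Since $h_e=o(1/(pL))$, the opener $i$ has amplitude below $2/(pL)$ throughout the gap. So $\psi_i=\min(a_i,2/(pL))$ increases at rate at least $c$ there. At all times $\dot\psi_i\ge-C/(pL)$, so the total increase of $\psi_i$ over $W$ is $O(1/p)$. Summing over $i$, these gaps have total length $O(1)$. They contribute $O(p^2)$ to $J$.

Let $J^*$ be the sum of $J_e$ over the retained gaps. Since $L\to\infty$,

$$
J-J^*=o(p^2L). \tag{6}
$$

In every retained gap the opener holds, and $1/(pL)\le b_e\le L/p$. In particular, the opener is high and $h_e=o(b_e)$.

*Step 2: two bounds for each opener.* Fix a high output $i$, and let $\sum^{(i)}$ denote summation over the retained gaps that it opens.

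Let $\varphi_i$ be the logarithm of $a_i$ after clamping $a_i$ to $[1/(pL),2L/p]$. The range of $\varphi_i$ has length $\log(2L^2)=o(L)$. By Lemma IV.1(ii), $\dot\varphi_i\ge-\gamma-o(1)$. By Lemma IV.1(iii), $\varphi_i$ increases by $(G+o(1))h_e/b_e$ on each retained gap opened by $i$. Therefore

$$
\sum\nolimits^{(i)}\frac{h_e}{b_e}\le\Big(\frac\gamma G+o(1)\Big)L. \tag{7}
$$

Next, the intervals of length $(2-Cb_e)b_e$ that end at the times $t_e$ are disjoint, by Lemma IV.1(iv). They lie in $W$, since we discarded its initial part. Integrating (4) over them gives

$$
\sum\nolimits^{(i)}b_ef(t_e)\le(1+o(1))\frac J2. \tag{8}
$$

*Step 3: combining the bounds.* By (5), $J_e\le(1+o(1))\sqrt{h_ef(t_e)}$. Sum (7) and (8) over the $q$ high outputs and apply the Cauchy–Schwarz inequality:

$$
(J^*)^2\le(1+o(1))\Big(\sum_e\frac{h_e}{b_e}\Big)\Big(\sum_eb_ef(t_e)\Big)
\le\Big(\frac{\gamma q^2}{2G}+o(p^2)\Big)LJ .
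$$

Finally, $J\le(J^*)^2/J+2(J-J^*)$. Together with (6), this proves the lemma. ∎

### Proof of Lemma V.3

*Step 1: periodic excursions.* Start an output at $(z,w)=(0,\beta b)$, let it hold for time $h$, and then let it approach until it crosses. Write $P(b,h)$ for the total duration and $\beta b^+(b,h)$ for the final speed.

Rescale by $t=bs$, $z=\beta b^2Z$, and $h=b\theta$. The equation in either mode becomes

$$
Z''=\beta^{-1}u(\beta b^2Z,\beta bZ'),
$$

which is $C^2$ in $b$ through $b=0$. The return is transverse. Hence $P=b\,\mathcal P(b,\theta)$ and $b^+=b\,\mathcal Q(b,\theta)$, where $\mathcal P,\mathcal Q$ are $C^2$ near the origin, $\mathcal P(0,0)=2$, and $\mathcal Q(0,0)=1$.

At $b=0$ the accelerations are $\alpha/\beta$ and $-1$, so

$$
\mathcal Q(0,\theta)^2=\Big(1+\frac\alpha\beta\theta\Big)^2+2\theta+\frac\alpha\beta\theta^2 .
$$

Thus $\mathcal Q_\theta(0,0)=G$. Lemma IV.1(i), integrated over the duration $2b+O(b^2)$, gives $\mathcal Q_b(0,0)=-2\gamma$. By the implicit function theorem, $b^+=b$ along a continuous curve $h=h(b)$, and

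$$
h(b)\sim\frac{2\gamma}Gb^2,\qquad P(b):=P(b,h(b))\sim2b\qquad(b\to0^+).
$$

*Step 2: the clock.* For large $q$, the intermediate value theorem gives a small $b_c$ with $P(b_c)=q\,h(b_c)$. It satisfies $b_c\sim G/(\gamma q)$. Put

$$
\delta=\delta_q:=h(b_c)\sim\frac{2G}{\gamma q^2}.
$$

Designate $q$ outputs as the clock, and use the following policy. Every output that crosses holds. When a clock output crosses, every other holding output is released toward its central face. No other changes are made.

Place the clock outputs on the periodic excursion of amplitude $b_c$, staggered by $\delta$. Exactly one of them crosses at each *tick* $n\delta$. It holds for time $\delta$, and crosses again $q$ ticks later, as required. The other outputs do not affect this motion.

*Step 3: the other outputs.* Consider another output that crosses with amplitude $b$ a time $h$ before a tick. If it crosses again before the following tick, its new data are

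$$
S(h,b)=\big(\delta+h-P(b,h),\ b^+(b,h)\big).
$$

Choose $b_r$ with $P(b_r)=\delta$, and put $h_r=h(b_r)$. Then $(h_r,b_r)$ is a fixed point of $S$, with $0<h_r=O(\delta^2)$. An orbit that remains close to it gives one crossing strictly between each pair of ticks. We must find $p-q$ such orbits whose crossing times never coincide.

Let $\tau=P-h$, and let $\Phi$ denote the flow of a primitive. The state at release is both $\Phi_{\mathscr H}^h(0,\beta b)$ and $\Phi_{\mathscr B}^{-\tau}(0,-\beta b^+)$. Comparing the Jacobians of these two expressions by Liouville's formula gives

$$
|\det DS|=\frac b{b^+}\exp\int_0^P\partial_wu\,dt .
$$

At the fixed point this equals $\exp(-\kappa\delta+O(\delta^2))$, which lies in $(0,1)$ for large $q$. So there is a stable disc $\mathcal W$ of dimension one or two.

The upper right entry of $DS$ is $-P_b=-2+o(1)$. Thus $(0,1)$ is not an eigenvector, and the coordinate $h$ has nonzero differential on $\mathcal W$ if the disc is small. For every $n\ge0$, the function $h\circ S^n$ is then a submersion on $\mathcal W$. The pairs of points at which it takes equal values form a null subset of $\mathcal W\times\mathcal W$.

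Taking a countable union, we find that almost every choice of $p-q$ points in $\mathcal W$ gives distinct crossing times between every pair of ticks. There are then exactly $p-q+1$ transitions per tick. ∎

### Proof of Theorem VI.1

*Few outputs.* Suppose an execution is Zeno at time $T^*$. Let $K$ be the set of outputs that cross infinitely often. Traversing a box takes at least unit time, so each output in $K$ eventually holds and approaches at a single face. Its velocity is Lipschitz and vanishes between crossings. Hence

$$
r_i:=\sqrt{w_i^2+2z_i}\to0\qquad(t\to T^*,\ i\in K).
$$

During an approach with $\dot w=-\nu-2w$, where $\nu\in\{\mu,1\}$,

$$
\dot r=\frac wr(1-\nu-2w)\ge-(1-\mu)-o(1).
$$

A hold begins at a crossing and has $\dot w=1+o(1)$. During it, $w>0$ and $w^2\ge(2-o(1))z$, so

$$
\dot r=\frac wr(2-2z-2w)\ge\sqrt2-o(1).
$$

In every sufficiently late gap, the opener belongs to $K$ and holds. Therefore

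$$
\frac d{dt}\sum_{i\in K}r_i\ge\sqrt2-(p-1)(1-\mu)-o(1).
$$

If $(p-1)(1-\mu)<\sqrt2$, this positive sum is eventually increasing. It cannot tend to zero, which is a contradiction.

*Many outputs.* Suppose $p\ge8/(1-\mu)$, so that $p\ge9$. Put $k=\lfloor p/2\rfloor$ and index the outputs modulo $p$. When output $i$ crosses alone, the policy makes three changes:

- output $i$ holds;
- output $i-1$, if holding, begins a normal approach;
- output $i-k$, if in a normal approach, changes to the slow approach.

At simultaneous crossings, the outputs that cross hold and nothing else changes.

First replace the three accelerations by their values $1,-1,-\mu$ at the rest state. We seek a motion in which the outputs cross in cyclic order at times $-\rho^n$, with $0<\rho<1$. An excursion rescaled to unit duration changes acceleration at the times

$$
\theta_1=\frac{1-\rho}{1-\rho^p},\qquad\theta_k=\frac{1-\rho^k}{1-\rho^p}.
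$$

The condition $z(0)=z(1)=0$ determines $v=\dot z(0)$ and $v^+=-\dot z(1)$. Direct integration gives

$$
v=-\tfrac12+(1-\theta_1)^2-\tfrac12(1-\mu)(1-\theta_k)^2,
$$

$$
v-v^+=(1-\mu)\theta_k(1-\theta_k)-2\theta_1(1-\theta_1).
$$

If $v\ge0$, then $z$ is positive on $(0,\theta_1]$ and strictly concave on $[\theta_1,1]$. So $z>0$ on $(0,1)$ and $v^+>0$. The excursions therefore fit together into the required motion if $v>0$ and $v^+=\rho^pv$.

As $\rho\to1$, we have $\theta_1\to1/p\le1/9$ and $\theta_k\to k/p\ge4/9$. The limit of $v$ is thus positive. The limit of $v-v^+$ is also positive, since

$$
(1-\mu)k(p-k)\ge(1-\mu)\frac{p^2-1}4>2(p-1).
$$

As $\rho\to0$, we have $v\to-1/2$. Let $\rho_0$ be the largest zero of $v$ in $(0,1)$. The function $v^+-\rho^pv$ is positive at $\rho_0$ and negative near $1$. It has a zero $\rho\in(\rho_0,1)$, at which $v>0$.

Now restore the true dynamics. Just after a transition, relabel the outputs cyclically so that the one that crossed has index zero. Let $\lambda$ be its speed, and put $\xi=(z_i/\lambda^2,w_i/\lambda)_{i\ne0}$. With time measured in units of $\lambda$, the equations are

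$$
Z''=1-2\lambda^2Z-2\lambda Z',\qquad Z''=-\nu-2\lambda Z'.
$$

They extend smoothly through $\lambda=0$. The next crossing is transverse and involves a single output. So the map from one transition to the next is smooth and has the form

$$
S(\xi,\lambda)=\big(g(\xi,\lambda),\ \lambda\varrho(\xi,\lambda)\big).
$$

The motion found above is a fixed point $(\xi^*,0)$ with $\varrho(\xi^*,0)=\rho$. Flowing backward until the previously holding output reaches its face gives a smooth local inverse.

At the fixed point, $d\lambda\circ DS=\rho\,d\lambda$. Thus $d\lambda$ vanishes on the spectral complement of $E^s$, and so it does not vanish on $E^s$. Every small stable disc therefore contains a point with $\lambda>0$. Its orbit is an execution of the policy in which

$$
0<\lambda_{n+1}\le\tfrac12(1+\rho)\lambda_n .
$$

The $n$th gap has length $O(\lambda_n)$, so the execution is Zeno. ∎

### Proof of Theorem VII.1

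*Step 1: simultaneous crossings are exceptional.* Fix a time $t$. Consider the interior initial states whose executions have no simultaneous crossing up to $t$ and no transition at $t$. Crossings are transverse and finite in number, so this set is open and the time-$t$ map is smooth on it. The map has a smooth local inverse: flow backward, locating each transition as the time at which the holding output reaches its face.

The remaining approach time of an output is a smooth function of its state, with nonzero gradient. The states at which two approaching outputs have equal remaining times thus form a null set, and so does their preimage. Any first simultaneous crossing is detected in this way at a rational time shortly before it. Hence almost every execution has no simultaneous crossings.

In such an execution, exactly one output holds at each time after the first transition. By some time $t_0\ge1$, every output has crossed.

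*Step 2: a global amplitude.* Use the coordinates $(z,w)$ of the central face over the whole box. A hold that begins with speed $v\in(0,1]$ has

$$
w(t)=e^{-t}\big(v\cos t+(1-v)\sin t\big)>-\tfrac12,
$$

and approaching preserves $w>-1/2$. After $t_0$, the quantity $\tilde a=\sqrt{w^2+2z+\frac83zw}$ therefore satisfies $\tilde a^2\ge w^2+\frac23z$. It agrees with the amplitude when it is small. Direct differentiation gives

$$
\dot{\tilde a}=-\frac23\,\frac{w^2+2z+4zw}{\tilde a}+\mathbf 1_{\rm hold}\,(1-z)\frac{2w+\frac83z}{\tilde a}. \tag{9}
$$

The first term equals $-\frac23\tilde a+O(\tilde a^2)$. It is also at most $-c\tilde a$, since its numerator is at least $1/16$ for $w\le-1/4$, and at least $w^2+z$ otherwise. The second term is at most $(2+4\tilde a)\mathbf 1_{\rm hold}$.

*Step 3: counting.* Put $\varepsilon=p^{-1/2}$. We may assume $p$ is large, by increasing $C$ in the statement. Below, $O(1)$ means bounded as $T\to\infty$.

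Let $D$ be the set of pairs $(i,t)$ with $t_0\le t\le T$ for which output $i$ is approaching and $\tilde a_i<\varepsilon$. Measure $D$ by adding the time spent in it by each output.

Summing (9), and using that only one output holds, gives $\sum_i\int_{t_0}^T\tilde a_i\,dt\le CT+O(1)$. Hence

$$
|D|\ge(p-C/\varepsilon)T-O(1).
$$

Applying the same argument to $\sum_i\min(\tilde a_i,\varepsilon)$ gives

$$
\int_D\tilde a\le\frac{2+4\varepsilon}{\frac23-C\varepsilon}\,T+O(1)\le(3+C\varepsilon)T+O(1).
$$

During one approach $\tilde a$ decreases, so the part of that approach in $D$ is an interval. By Lemma IV.1(i) and (v), the integral of $1/(2\tilde a)$ over it is at most $1+C\varepsilon$. Every completed approach ends in its own transition. The Cauchy–Schwarz inequality now gives

$$
(1+C\varepsilon)(N(T)+p)\ge\int_D\frac1{2\tilde a}\ge\frac{|D|^2}{2\int_D\tilde a}.
$$

Divide by $T$ and let $T\to\infty$. With $\varepsilon=p^{-1/2}$, this yields $\liminf N(T)/T\ge p^2/6-Cp^{3/2}$. ∎
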